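# Array imaging of separated point scatterers from one intensity pattern, on arbitrarily fine meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study narrow band imaging of $M$ point scatterers from the intensities that a planar array records under one illumination, using exact spherical waves. We prove that a weighted $\ell_1$ minimization over positive semidefinite matrices recovers the positions exactly, and the complex amplitudes up to a common phase, on any three-dimensional mesh containing the scatterers. With high probability, $O(M^2\log^5(2M)\log(\kappa a))$ random receivers suffice, however fine the mesh. Here $\kappa$ is the wavenumber and $a$ is the aperture. We assume that $a$ is at least a wavelength, that the array and the image window are small compared with the range $L$, that $\kappa L$ is at most a fixed power of $L/a$, and that different pairs of scatterers produce sufficiently different fringes. For flat paraxial windows the last condition holds if the differences of the directions of the scatterers are a fixed number of Rayleigh angles apart. We also give error bounds for noisy data. In addition, we show that the nuclear norm method of Chai, Moscoso and Papanicolaou is exact for noiseless data on any illuminated mesh of $K$ points, without asymptotic assumptions, if $K^2$ generic receivers are used.

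## 1. Introduction

An active array locates small scatterers by illuminating them and recording the waves that return. At high frequencies the receivers often record only intensities, and the data then depend quadratically on the reflectivities. The basic questions are how many illuminations and receivers are needed, and whether the image can be computed by convex optimization.

Chai, Moscoso and Papanicolaou [7] made the problem linear by taking the outer product of the reflectivity vector with itself as the unknown. Their main result [7, Theorem 4.3] states that nuclear norm minimization recovers positive reflectivities from a single illumination. It concerns noiseless data, a mesh at the Rayleigh spacing $\lambda_0L/a$, where $\lambda_0$ is the wavelength, and a small window in the regime $L\gg a\gg\lambda_0$. Sums over the receivers are replaced by integrals, so no number of receivers is specified. The argument also relies on an orthogonality statement that fails for some mesh points (see §5).

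Later convex guarantees mostly use more diverse measurements. For an image with $K$ pixels they use Gaussian measurement vectors [6] or several randomly masked diffraction patterns [5]. Huang and Li [10] have reduced the number of masks to $O(\log K)$. For $M$-sparse images an entrywise $\ell_1$ penalty was proposed in [15], and Li and Voroninski [12] proved recovery from $O(M^2\log K)$ Gaussian measurements. A gridless program that uses masks is given in [9]. For physical arrays, phases can be recovered by polarization [14]. This takes $3N-2$ illuminations for $N$ transducers, or twelve for a planar array and a flat scene in the paraxial model [13].

A single Fourier intensity pattern determines a sparse object at best up to translation and reflection. Results of this kind often assume that the differences of the positions are distinct [17]. The algorithms in [1, 8, 11] first find these differences and then assemble the positions from them. Jaganathan, Oymak and Hassibi [11] point out that the symmetries defeat the lifted $\ell_1$ program.

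In this paper we show that a lifted $\ell_1$ program succeeds with one illumination if the Green's function is not replaced by its paraxial approximation. No mask or reference wave is used. The number of random receivers is $M^2$ up to logarithmic factors and does not depend on the mesh, which may be three-dimensional and arbitrarily finer than the Rayleigh spacing. The amplitudes may be complex, with any dynamic range, and one array serves all admissible configurations. We work in the regime of [7], with $\kappa L$ bounded by a fixed power of $L/a$. We change the objective of [7], and we add a separation condition on the pairs of scatterers. For the original objective we prove separately that noiseless recovery needs neither separation nor an asymptotic regime, provided the number of receivers may depend on the mesh.

The splitting of the error into near and far parts comes from the theory of super-resolution [3, 4]. Mesh-independent random sampling for data with phases is developed in [16, 19], and our sampling step uses a theorem of Brugiapaglia *et al.* [2]. Two further difficulties arise here. Translating a pair of scatterers may change its fringes only slightly, and we bound this change from below by expanding the distance to fourth order. Moreover, the diagonal entries of the unknown matrix produce no fringes. We recover them from positive semidefiniteness and the slow variation of the intensity across the array.

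We describe the model in §2. In §3 we treat the nuclear norm problem and formulate the new program. The main theorem is proved in §4. In §5 we express its separation condition in terms of distances and compare with the argument in [7].

## 2. Problem description

The array is a square of side $a$ in the plane $x_3=0$. Its receivers are at $x_n=(as_n,0)$, where $s_n\in S=[-\frac12,\frac12]^2$ for $n=1,\dots,N$. The *mesh* is any set of $K$ distinct points in the half space $y_3>0$. The scatterers occupy unknown mesh points $y_1,\dots,y_M$. Under one illumination they produce the field

$$
u(x)=\sum_{j=1}^M\gamma_jG(x,y_j),\qquad G(x,y)=\frac{\mathrm e^{i\kappa|x-y|}}{4\pi|x-y|},\qquad \kappa=\frac{2\pi}{\lambda_0}. \tag{1}
$$

In the Born approximation $\gamma_j=\rho_ju^{\rm inc}(y_j)$, where $\rho_j$ is the reflectivity and $u^{\rm inc}$ is the incident field. Multiple scattering between point scatterers changes the $\gamma_j$ but not the form of (1). In the main theorem the $\gamma_j$ are arbitrary nonzero complex numbers.

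We put $\theta=a/L$ and $\Lambda=\kappa L$, and we label a point $y$ by $p=y/L=(p_\perp,p_3)$. For $\xi\in\mathbb R^2$ let

$$
r(\xi,p)=\big(|p|^2-2\xi\cdot p_\perp+\xi\cdot\xi\big)^{1/2},\qquad \tilde r(\xi,p)=r(\xi,p)-|p|,\qquad \alpha_p(s)=\frac{|p|}{r(\theta s,p)}.
$$

Then $G((as,0),y)=G(0,y)\,\alpha_p(s)\,\mathrm e^{i\Lambda\tilde r(\theta s,p)}$. An ordered pair $P=(p,p')$ produces fringes with amplitude and phase

$$
A_P=\alpha_p\alpha_{p'},\qquad \psi_P(s)=\Lambda\big(\tilde r(\theta s,p)-\tilde r(\theta s,p')\big). \tag{2}
$$

Note that $A_P(0)=1$ and $\psi_P(0)=0$. For a matrix $X$ indexed by pairs of mesh points, define

$$
\mathcal LX(s)=\sum_PX_PA_P(s)\,\mathrm e^{i\psi_P(s)}. \tag{3}
$$

Let $z\in\mathbb C^K$ have the entry $z_j=\gamma_jG(0,y_j)$ at $p_j=y_j/L$ and zeros elsewhere, and let $X_0=zz^*$. The noiseless data are $b_n=|u(x_n)|^2=\mathcal LX_0(s_n)$. We measure noise in the norm

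$$
\|F\|_N=\Big(\frac1N\sum_{n=1}^N|F(s_n)|^2\Big)^{1/2}.
$$

The matrix $X_0$ determines the positions, and it determines the $\gamma_j$ up to a common phase. Positive Born reflectivities are then given by $\rho_j=|\gamma_j|/|u^{\rm inc}(y_j)|$.

## 3. Imaging with one intensity pattern

Let $\rho\ge0$ be the vector of Born reflectivities on the mesh, and let $T$ be the diagonal matrix with entries $u^{\rm inc}(y)G(0,y)$. In this notation, problem (16) of [7] is

$$
\min\|Z\|_*\quad\text{subject to}\quad \mathcal L(TZT^*)(s_n)=b_n\ \ (1\le n\le N),\quad Z\ge0\text{ entrywise}. \tag{4}
$$

We first show that it is exact when there are enough receivers.

**Theorem 3.1.** *Fix any $\kappa>0$, any $a>0$ and any mesh on which $u^{\rm inc}$ does not vanish. For noiseless data, $\rho\rho^T$ is the only feasible point of (4), for every $\rho\geq0$, in each of the following cases:*

1. *$N\ge K^2$, and the receiver positions lie outside a set of measure zero in $S^N$.*
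2. *The receivers form a uniform grid on the array whose spacing is below a threshold depending on $\kappa$, $a$ and the mesh.*

*Proof.* It suffices to prove that the $K^2$ functions $A_P\mathrm e^{i\psi_P}$ are linearly independent on $S$. The determinant of their values at $K^2$ points is then a nonzero real analytic function of those points, which gives case 1. Their Gram matrices on uniform grids converge to a positive definite matrix, which gives case 2.

Let $r_k$ be the distance to the $k$th mesh point, and suppose that
$$
\sum_{k,l}X_{kl}\frac{\mathrm e^{i\kappa(r_k-r_l)}}{r_kr_l}=0
$$
on the array. No bisector plane of two mesh points is the plane $x_3=0$. Hence there is an interior point of the array at which the $r_k$ are distinct. On a line through this point in the plane of the array, $r_k(t)^2=(t-\zeta_k)(t-\bar\zeta_k)$, where $\operatorname{Im}\zeta_k>0$ and the $|\zeta_k|=r_k(0)$ are distinct.

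Analytic continuation around $\zeta_k$ changes the sign of $r_k$ alone. Put $\mathsf c_k=\cos(\kappa r_k)/r_k$ and $\mathsf s_k=\sin(\kappa r_k)/r_k$. Then, for all real $t$,

$$
\sum_{k,l}X_{kl}(\epsilon_k\mathsf c_k+i\mathsf s_k)(\epsilon_l\mathsf c_l-i\mathsf s_l)=0\qquad\text{for every }\epsilon\in\{\pm1\}^K.
$$

The coefficients of $\epsilon_k\epsilon_l$, of $1$ and of $\epsilon_k$ give, in this order,

$$
X_{kl}=-X_{lk}\ \ (k\ne l),\qquad \sum_kX_{kk}r_k^{-2}=0,\qquad \sum_{l\ne k}X_{kl}\mathsf s_l=0.
$$

The functions $r_k^{-2}$ have distinct poles, so $X_{kk}=0$. It remains to show that the $\mathsf s_l$ are independent.

If $\sum_l w_l\mathsf s_l=0$, then $\mathrm e^{2i\kappa t}F_+=F_-$ for large positive $t$, where $F_\pm=\sum_lw_l\mathrm e^{\pm i\kappa(r_l-t)}/r_l$. Both $F_\pm$ extend holomorphically to a neighborhood of $t=\infty$, where $\mathrm e^{2i\kappa t}$ has an essential singularity. Hence $F_+=0$, and so $\sum_lw_l\mathsf c_l=0$. Changing the sign of one $r_l$ gives $w_l=0$. □

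A trace objective cannot by itself make $N$ independent of the mesh. Suppose that $zz^*$ has least trace among the positive semidefinite matrices that fit the data. Then $z$ has least $\ell_2$ norm among the vectors that produce the same field at the receivers. It is therefore the restriction to the mesh of a member of a fixed space of continuous functions, of dimension at most $N$. On a fine enough mesh such a restriction cannot be both $M$-sparse and nonzero.

We use an entrywise objective instead. Write $\langle F\rangle$ for the mean of $F$ over $S$ with density proportional to $(1-4s_1^2)^3(1-4s_2^2)^3$. Let $p_c=(0,0,1)$ and $v(p)=|p-p_c|^2$, and set

$$
J_0(X)=\sum_P\langle A_P\rangle|X_P|,\qquad J_1(X)=\sum_{P=(p,p')}v(p)|X_P|. \tag{5}
$$

Our convex program, over Hermitian matrices, is

$$
\min\ J_0(X)+\Lambda^{-13}J_1(X)\quad\text{subject to}\quad\|\mathcal LX-b\|_N\le\varepsilon,\quad X\succeq0. \tag{6}
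$$

The quantity $J_0$ is the mean intensity that would be received if all the waves arrived in phase. The small second term breaks ties between a point and an incoherent cloud around it. Its exponent has not been optimized. Neither term requires knowledge of the scatterers or of the illumination.

**Definition 3.2** (Fringe separation). *For two pairs $P,Q$ let*
$$
D(P,Q)=\max_S|\psi_P-\psi_Q|.
$$
*Let $\mathcal Q$ consist of the pairs $Q_{jl}=(p_j,p_l)$, $j\neq l$, and one diagonal mesh pair $O$, for which $\psi_O=0$. The fringe separation of the scatterers and the curvature of the mesh are*

$$
\Delta=\min_{Q\ne Q'\in\mathcal Q}D(Q,Q'),\qquad \Gamma=\max_{\text{mesh pairs }P}\ \max_{s\in S}|\psi_P(s)-s\cdot\nabla\psi_P(0)|.
$$

*For $M=1$ we set $\Delta=\infty$.*

The function $D$ satisfies the triangle inequality, and $|\mathcal Q|\le M^2$.

## 4. Main result

From now on the scaled mesh lies in the open ball $\Omega=\{|p-p_c|<c_0\}$, where $c_0\le1/100$ is a small absolute constant. We fix a positive integer $n_0$ and assume

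$$
a\ge\lambda_0,\qquad \theta\le c,\qquad \Lambda\le\theta^{-n_0}. \tag{7}
$$

In particular $\Lambda\ge1/\theta$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend at most on $n_0$. We decrease the bound on $\theta$ when necessary.

Let $U=\{s\in\mathbb C^2:|s_1|,|s_2|<1\}$. For $h$ holomorphic on $U$, write $\|h\|_U=\sup_U|h|$ and $h^*(s)=\overline{h(\bar s)}$, and let $\Pi_kh$ be the Taylor polynomial of degree $k$ at $0$. We use $\|\cdot\|_U$ only for holomorphic functions. We also put $\|F\|_2=\langle|F|^2\rangle^{1/2}$.

For $|p-p_c|<3/100$, the functions $r$ and $1/r$ are holomorphic in $\xi\in U/4$. They are bounded there, together with their derivatives in $p$. Thus $A_P$, $1/A_P$ and the $P$-derivatives of $A_P$ are $O(1)$ on $U$, and the $P$-derivatives of $\psi_P$ are $O(\Lambda\theta)$. For $B$ holomorphic on $U/4$ and fixed $k$, Cauchy's estimates give

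$$
\|(I-\Pi_k)B(\theta\,\cdot)\|_U\le C_k\theta^{k+1}\sup_{U/4}|B|. \tag{8}
$$

The first lemma shows that the fringes of two distinct points determine both points.

**Lemma 4.1.** *Let $P=(p,p')$ and $Q=(q,q')$ lie in $\Omega^2$. Put $\Psi=\psi_P-\psi_Q$, $D=D(P,Q)$ and*
$$
d=q-q',\qquad e=p-q,\qquad \delta=(p-p')-d,\qquad \ell=|\delta|+|d||e|.
$$
*Then*

$$
\Lambda\theta^4\ell\lesssim D\lesssim\Lambda\theta\ell, \tag{9}
$$

$$
\|\Psi\|_U\asymp\|\Pi_4\Psi\|_U\asymp D,\qquad \|\Psi-\Pi_4\Psi\|_U\lesssim\theta D. \tag{10}
$$

*Proof.* We have $\Psi(s)=\Lambda\Phi(\theta s)$, where

$$
\Phi(\xi)=\int_0^1\partial_p\tilde r(\xi,p'+t\delta)[\delta]\,dt+\int_0^1\!\!\int_0^1\partial_p^2\tilde r(\xi,q'+td+t'e)[d,e]\,dt\,dt'.
$$

All points in these integrals are within $3c_0$ of $p_c$. Hence on $U/4$ we have $|\Phi|\lesssim\ell$ and $\Phi=\Phi_0-\Phi_0(0)+O(c_0\ell)$, where

$$
\Phi_0(\xi)=\frac{\delta_3+d\cdot e-\xi\cdot\delta_\perp}{(1+\xi\cdot\xi)^{1/2}}-\frac{(d_3-\xi\cdot d_\perp)(e_3-\xi\cdot e_\perp)}{(1+\xi\cdot\xi)^{3/2}}.
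$$

Split the two numerators into homogeneous parts, $\mathsf a_0+\mathsf a_1$ and $\mathsf b_0+\mathsf b_1+\mathsf b_2$. For real $\xi$, the parts of $\Phi_0$ of degrees one to four are

$$
\mathsf a_1-\mathsf b_1,\qquad \tfrac12(3\mathsf b_0-\mathsf a_0)|\xi|^2-\mathsf b_2,\qquad \tfrac12(3\mathsf b_1-\mathsf a_1)|\xi|^2,\qquad \tfrac38(\mathsf a_0-5\mathsf b_0)|\xi|^4+\tfrac32\mathsf b_2|\xi|^2.
$$

Suppose that all four vanish. The first and third give $\mathsf a_1=\mathsf b_1=0$. The form $\mathsf b_2$ is a product of real linear forms, so it is not a nonzero multiple of $|\xi|^2$. Hence $\mathsf b_2=0$ and $\mathsf a_0=3\mathsf b_0=5\mathsf b_0$. Both numerators therefore vanish. This forces $d=0$ or $e=0$, and then $\delta=0$.

The four parts depend linearly on $(\delta,d\otimes e)$, and the set of these arguments with $\ell=1$ is compact. Their coefficient vector thus has norm $\gtrsim\ell$. For small $c_0$ the same holds for $\Phi$, so $\|\Pi_4\Psi\|_U\gtrsim\Lambda\theta^4\ell$. By (8), $\|\Psi-\Pi_4\Psi\|_U\lesssim\Lambda\theta^5\ell$ and $\|\Psi\|_U\lesssim\Lambda\theta\ell$. Since all norms on polynomials of degree at most four are equivalent, (9) and (10) follow for small $\theta$. □

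We next estimate the correlation of two fringe patterns.

**Lemma 4.2.** *Let $\Psi$ and $D$ be as in Lemma 4.1, and let $\|h\|_U\le1$.*

**R1** *$|\langle h\mathrm e^{i\Psi}\rangle|\lesssim D^{-1/4}$.*

**R2** *If $P,Q$ are mesh pairs and $D\ge C(1+\Gamma)$, then $|\nabla\Psi(0)|\asymp D$ and $|\langle h\mathrm e^{i\Psi}\rangle|\lesssim D^{-3}$.*

**R3** *For real $|t|\le\pi$, we have $\langle1-\cos(t+\Psi)\rangle\gtrsim t^2+\min(1,D^2)$.*

*Proof.* **R1** We may assume $D\ge1$. By (10), $\Pi_4\Psi/D$ lies in a fixed compact set of nonconstant real polynomials. At each point of $S$, one of its directional derivatives of order $j\in\{1,2,3,4\}$ is therefore bounded away from zero, uniformly. For small $\theta$ the same holds for $\Psi/D$, whose derivatives up to order five are bounded on $S$. We can thus divide $S$ into $O(1)$ squares, on each of which one fixed directional derivative of $\Psi$ of order $j\leq4$ has modulus $\gtrsim D$.

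Integrate first along segments in that direction. For $j=1$, integration by parts gives $O(D^{-1})$. For $j\ge2$ we use van der Corput's lemma [18, Chapter VIII, §1.2]: if $f$ is real and $|f^{(j)}|\ge D$ on an interval, then
$$
\Big|\int g\,\mathrm e^{if}\Big|\le C_jD^{-1/j}\Big(\sup|g|+\int|g'|\Big).
$$

**R2** On $S$ we have $|\Psi-s\cdot\nabla\Psi(0)|\le2\Gamma$. By (10) and equivalence of norms, $\|\Psi-s\cdot\nabla\Psi(0)\|_U\lesssim\Gamma+\theta D$. Hence $|\nabla\Psi(0)|\asymp D$, and the derivative of $\Psi$ in the direction of $\nabla\Psi(0)$ is $\gtrsim D$ throughout $S$. Integrate by parts three times in that direction. There are no boundary terms, because the density vanishes to third order on $\partial S$.

**R3** Put $\chi=t+\Psi$. If $D$ exceeds a large constant $D_0$, then R1 gives $\langle1-\cos\chi\rangle\ge1/2$. If $|t|+D\le1$, then $1-\cos\chi\ge\chi^2/4$ on $S$, and
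$$
\|\chi\|_2\ge\|t+\Pi_4\Psi\|_2-C\theta D\gtrsim|t|+D.
$$
In the remaining case the functions $\chi$ are uniformly bounded on $U$, so they form a normal family. Every limit is real on $S$ and satisfies $|\chi(0)|\le\pi$ and $|\chi(0)|+\max_S|\chi-\chi(0)|\ge1$. It is not a constant in $2\pi\mathbb Z$, so $\langle1-\cos\chi\rangle>0$. Compactness gives a uniform lower bound. □

For each mesh pair $P$, choose an element $Q(P)\in\mathcal Q$ nearest to $P$ with respect to $D$.

**Corollary 4.3.** *For each $\tau>0$ there is $C_\tau$ with the following property. If $\Delta\ge C_\tau\min(M^8,1+\Gamma)$, then for every mesh pair $P$ and all $h_Q$ with $\|h_Q\|_U\le1$,*

$$
\sum_{Q\in\mathcal Q,\ Q\ne Q(P)}\big|\langle h_Q\mathrm e^{i(\psi_P-\psi_Q)}\rangle\big|\le\tau. \tag{11}
$$

*Proof.* Every $Q$ in the sum has $D(P,Q)\ge\Delta/2$, so R1 bounds the sum by $CM^2\Delta^{-1/4}$. If $\Delta$ is a large multiple of $1+\Gamma$, we use R2 instead. The points $\nabla\psi_Q(0)\in\mathbb R^2$ are then $\gtrsim\Delta$ apart, and those in the sum are at distance $\asymp D(P,Q)$ from $\nabla\psi_P(0)$. Summation over annuli gives the bound $C\Delta^{-3}$. □

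To pass from the aperture to the receivers, we call $h\mathrm e^{i\psi_P}$ an *atom* if $P$ is a mesh pair and $\|h\|_U\le1$. A *uniform array* has its receivers at the centers of a subdivision of the aperture into squares of side $h_1$. Let $W$ be the diameter of the unscaled mesh.

**Lemma 4.4.** *Let $0<\eta\le1/2$. Consider the inequality*

$$
\|F\|_{L^2(S)}\le2\|F\|_N+3\eta\sum_i|w_i|\quad\text{for all finite sums }F=\sum_iw_if_i\text{ of atoms }f_i. \tag{12}
$$

*It holds for a uniform array with $h_1\le c\eta\min(a,\lambda_0L/W)$. For*
$$
N\ge C\eta^{-2}\log^2(1/\eta)\big(\log^3(1/\eta)+\log\kappa a\big)
$$
*independent uniformly distributed receivers, it holds for all meshes simultaneously with probability at least $1-2\exp(-c\eta^2N)$.*

*Proof.* Atoms have Lipschitz constant $O(1+\kappa aW/L)$ on $S$. Comparing $F$ on each cell with its value at the center proves the first assertion.

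For the second, we approximate all atoms with $P\in\Omega^2$, to within $\eta$ in $C(S)$, by a finite set of $J$ functions. The Taylor coefficients of $h$ have modulus at most one. We truncate at degree $O(\log(1/\eta))$ and round the coefficients to precision $c\eta$. We also round $P$ to precision $c\eta/(\kappa a)$. This gives functions $g_1,\dots,g_J$, bounded by $2$ on $S$, with $\log J\lesssim\log^3(1/\eta)+\log\kappa a$.

We use the following case of [2, Theorem 1.1]. Let $V_1,\dots,V_N$ be independent copies of a random vector $V\in\mathbb C^J$ whose coordinates are bounded by $2$, and let $N\ge C\eta^{-2}\log^2(1/\eta)\log(\mathrm eJ)$. Then, with probability at least $1-2\exp(-c\eta^2N)$,
$$
\frac1N\sum_n|w\cdot V_n|^2\ge\frac14\quad\text{whenever }\|w\|_{\ell_1}\le\frac1\eta\text{ and }\mathbb E|w\cdot V|^2=1.
$$

Take $V_n=(g_i(s_n))_i$. Normalize $F$ so that $\sum|w_i|=1$, and obtain $\tilde F$ by replacing each atom with its approximation. Then $|F-\tilde F|\le\eta$ on $S$. Either $\|\tilde F\|_{L^2(S)}<\eta$, or the quoted result gives $\|\tilde F\|_{L^2(S)}\le2\|\tilde F\|_N$. Both alternatives imply (12). □

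For $Q\in\mathcal Q$, let $\mathcal N_Q$ be the set of mesh pairs with $D(P,Q)\le1$. The set $\mathcal N_O$ is symmetric and does not depend on the scatterers. The *image* associated with a matrix $X$ is
$$
\mu_p=\sum_{p':\,(p,p')\in\mathcal N_O}|X_{pp'}|.
$$
We can now state the main result.

**Theorem 4.5.** *There is an absolute constant $c_0>0$, and for each $n_0$ there are $c,C>0$, such that the following holds under (7), for meshes within distance $c_0L$ of $(0,0,L)$. Suppose that either*

1. *the receivers are independent and uniformly distributed on the array, with*
$$
N\ge CM^2\log^2(2M)\big(\log^3(2M)+\log\kappa a\big),
$$
2. *or the array is uniform, with $h_1\le cM^{-1}\min(a,\lambda_0L/W)$.*

*Consider any $M$ scatterers on the mesh, with nonzero complex amplitudes, such that*

$$
\Delta\ge C\min(M^8,\,1+\Gamma). \tag{13}
$$

*For noiseless data and $\varepsilon=0$, the unique solution of (6) is $X_0$. If $\|b-\mathcal LX_0\|_N\le\varepsilon$, every solution $X$ of (6) satisfies*

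$$
\sum_P|X_P|\min\big(1,D(P,Q(P))^2\big)+\sum_{j\ne l}\Big|\sum_{P\in\mathcal N_{Q_{jl}}}X_P-z_j\bar z_l\Big|\le CM\varepsilon, \tag{14}
$$

*and its image satisfies, for every real $H\in C^2(\Omega)$,*

$$
\Big|\sum_p\mu_pH(p)-\sum_j|z_j|^2H(p_j)\Big|\le C\Lambda^{13}M\varepsilon\,\|H\|_{C^2}. \tag{15}
$$

*In case 1 these conclusions hold with probability at least $1-2\exp(-cN/M^2)$, simultaneously for all such meshes, scatterers and noise vectors.*

*Proof.* Put $k=14n_0$. A small number $\tau\leq1/2$, depending only on $k$, will be fixed in Step 2. We choose the constants in the theorem so that $\Delta>2$, (11) holds, and (12) holds with $\eta=\tau/M$. The rest of the proof is deterministic.

The matrix $X_0$ is feasible and the objective is coercive, so a solution $X$ exists. Put $F=\mathcal L(X-X_0)$. Then $\|F\|_N\le2\varepsilon$.

**Step 1. Decomposition of the residual.** The sets $\mathcal N_Q$ are disjoint, and $Q(P)=Q$ on $\mathcal N_Q$. We call $P$ *near* if it belongs to one of them, and *far* otherwise. For $Q=Q_{jl}$ write $z_j\bar z_l=c_Q\sigma_Q$, with $c_Q>0$ and $|\sigma_Q|=1$. Set $\sigma_O=1$. Write

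$$
X_P=|X_P|\,\sigma_{Q(P)}\mathrm e^{it_P},\quad |t_P|\le\pi,\qquad \chi_P=t_P+\psi_P-\psi_{Q(P)}.
$$

Since $X\succeq0$, we can choose $t_{(p',p)}=-t_{(p,p')}$ on $\mathcal N_O$. Then $\sum_{\mathcal N_O}|X_P|A_P\chi_P=0$. Define

$$
m_Q=\sum_{P\in\mathcal N_Q}|X_P|A_P(1+i\chi_P)-c_QA_Q\quad(Q\ne O),\qquad m_O=\sum_{P\in\mathcal N_O}|X_P|A_P-\sum_j|z_j|^2\alpha_{p_j}^2.
$$

Let $R_P=A_P(\mathrm e^{i\chi_P}-1-i\chi_P)$ for near $P$, and $R_P=A_P\mathrm e^{i\chi_P}$ for far $P$. We have the identity

$$
F=\sum_{Q\in\mathcal Q}\sigma_Q\mathrm e^{i\psi_Q}m_Q+\sum_P|X_P|\,\sigma_{Q(P)}\mathrm e^{i\psi_{Q(P)}}R_P. \tag{16}
$$

We measure the error by

$$
E_P=t_P^2+\min\big(1,D(P,Q(P))^2\big),\qquad \mathcal E=\sum_P|X_P|E_P,\qquad \mathcal R=\mathcal E+\sum_Q\|m_Q\|_U.
$$

We also put
$$
\mathcal R_Q=\sum_{P\in\mathcal N_Q}|X_P|E_P+\|m_Q\|_U,\qquad \mathcal T=\sum_Q\|(I-\Pi_k)m_Q\|_U,
$$
so that $\sum_Q\mathcal R_Q\le\mathcal R$.

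By (10), the function $\mathrm e^{i\psi_{Q(P)}}R_P$ is $O(E_P)$ times an atom. The phase of this atom is $\psi_{Q(P)}$ if $P$ is near and $\psi_P$ if $P$ is far. Hence (12) gives $\|F\|_2\lesssim\varepsilon+\tau\mathcal R/M$.

**Step 2. Testing against the true fringes.** Given functions with $\|h_Q\|_U\le1$, let $h=\sum_Q\bar\sigma_Q\mathrm e^{-i\psi_Q}h_Q$. By (11), $\|h\|_2^2\le(1+\tau)M^2$, and so $|\langle hF\rangle|\lesssim M\varepsilon+\tau\mathcal R$. When we insert (16), the cross terms total $O(\tau\mathcal R)$, again by (11). Therefore

$$
\Big|\sum_Q\langle h_Qm_Q\rangle+\sum_P|X_P|\langle h_{Q(P)}R_P\rangle\Big|\lesssim M\varepsilon+\tau\mathcal R. \tag{17}
$$

First take every $h_Q=1$. The expression in (17) then has real part
$$
J_0(X)-J_0(X_0)-\sum_P|X_P|\langle A_P(1-\cos\chi_P)\rangle.
$$
Since $A_P\gtrsim1$ on $S$, R3 gives
$$
c\,\mathcal E\le J_0(X)-J_0(X_0)+C(M\varepsilon+\tau\mathcal R).
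$$

Next take $h_Q=m_Q^*/\|m_Q\|_U$, with $h_Q=0$ if $m_Q=0$. Equivalence of norms on polynomials of degree at most $k$ gives $\|m\|_U\le C_2(\|m\|_2+\|(I-\Pi_k)m\|_U)$. For $m\neq0$ it follows that

$$
\frac{\|m\|_2^2}{\|m\|_U}\ge\frac{2\|m\|_2}{C_2}-\frac{\|m\|_U}{C_2^2}\ge\frac{\|m\|_U}{C_2^2}-\frac{2\|(I-\Pi_k)m\|_U}{C_2}.
$$

Since $|R_P|\lesssim E_P$ on $S$, (17) yields $\sum_Q\|m_Q\|_U\lesssim\mathcal E+\mathcal T+M\varepsilon+\tau\mathcal R$. None of these constants depends on $\tau$. We combine the two estimates and fix $\tau$ small enough to absorb the terms $\tau\mathcal R$. The result is

$$
c\,\mathcal R\le J_0(X)-J_0(X_0)+C(\mathcal T+M\varepsilon). \tag{18}
$$

**Step 3. Moments of the error.** For $j\ne l$ we have $2<D(Q_{jl},O)\lesssim\Lambda\theta|p_j-p_l|$. In particular $|p_j-p_l|\ge2/\Lambda$ for small $\theta$. In Lemma 4.1 we have $\ell\gtrsim|d||P-Q|$. Using (9) and $\theta\ge1/\Lambda$, we obtain for all $P=(p,p')\in\Omega^2$

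$$
|P-Q_{jl}|\lesssim\Lambda^3D(P,Q_{jl}),\qquad |p-p'|\lesssim\Lambda^3D(P,O). \tag{19}
$$

Fix $Q\ne O$, and let the sums in the next two displays run over $\mathcal N_Q$. Evaluating $m_Q$ at $0$ and using (19) gives

$$
\begin{gathered}
\Big|\sum|X_P|-c_Q\Big|+\Big|\sum|X_P|t_P\Big|\lesssim\mathcal R_Q,\\
\sum|X_P||t_P||P-Q|\lesssim\Lambda^3\mathcal R_Q,\qquad \sum|X_P||P-Q|^2\lesssim\Lambda^6\mathcal R_Q.
\end{gathered}
$$

To estimate the first moment $\zeta=\sum_{\mathcal N_Q}|X_P|(P-Q)\in\mathbb R^6$, we expand in $P$ about $Q$:

$$
\frac{m_Q-m_Q^*}{2i}=\sum|X_P|A_P\chi_P=A_Q\Big(\sum|X_P|t_P+\partial\psi_Q[\zeta]\Big)+O(\Lambda^7\mathcal R_Q).
$$

Here $\partial\psi_Q$ is the derivative of $P\mapsto\psi_P$ at $Q$. It follows that $\|\partial\psi_Q[\zeta]\|_U\lesssim\Lambda^7\mathcal R_Q$. Letting $P\to Q$ along $\zeta$ in (19) gives
$$
|\zeta|\lesssim\Lambda^3\|\partial\psi_Q[\zeta]\|_U\lesssim\Lambda^{10}\mathcal R_Q.
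$$
By Taylor's formula, the functional $\nu_Q(\Theta)=\sum_{\mathcal N_Q}|X_P|\Theta(P)-c_Q\Theta(Q)$ therefore satisfies

$$
|\nu_Q(\Theta)|\lesssim\Lambda^{10}\mathcal R_Q\|\Theta\|_{C^2(\Omega^2)}. \tag{20}
$$

For fixed $s\in U$, apply (20) to
$$
\Theta(P)=(I-\Pi_k)\big[A_P(1+i\psi_P-i\psi_Q)\big](s).
$$
By (8), its $C^2$ norm is $O(\Lambda\theta^{k+1})$. The rest of $(I-\Pi_k)m_Q$ is $i\sum_{\mathcal N_Q}|X_P|t_P(I-\Pi_k)A_P$. Writing $A_P=A_Q+(A_P-A_Q)$ bounds this by $C\theta^{k+1}\Lambda^3\mathcal R_Q$. Thus
$$
\|(I-\Pi_k)m_Q\|_U\lesssim\theta^{k+1}\Lambda^{11}\mathcal R_Q.
$$

For the diagonal part, define

$$
\nu_O(H)=\sum_p\mu_pH(p)-\sum_j|z_j|^2H(p_j),\qquad \mathcal W=\sup\big\{|\nu_O(H)|:H\text{ real},\ \|H\|_{C^2(\Omega)}\le1\big\}.
$$

The symmetry of $\mathcal N_O$ and of $|X_P|$ gives

$$
m_O=\nu_O(p\mapsto\alpha_p^2)-\frac12\sum_{P\in\mathcal N_O}|X_P|(\alpha_p-\alpha_{p'})^2. \tag{21}
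$$

By (19), $\sum_{\mathcal N_O}|X_P||p-p'|^2\lesssim\Lambda^6\mathcal R$. Hence (8) gives $\|(I-\Pi_k)m_O\|_U\lesssim\theta^{k+1}(\mathcal W+\Lambda^6\mathcal R)$. Since $\theta^{k+1}\le\Lambda^{-14}$ by (7), we conclude that

$$
\mathcal T\lesssim\Lambda^{-14}\mathcal W+\Lambda^{-3}\mathcal R. \tag{22}
$$

We need one more consequence of (21). At $s=0$ the function $\alpha_p^2$ has value $1$, gradient $\theta\beta_\perp(p)$ and Laplacian $\theta^2\beta_3(p)$, where
$$
\beta(p)=\Big(\frac{2p_\perp}{|p|^2},\ \frac{8|p_\perp|^2}{|p|^4}-\frac4{|p|^2}\Big).
$$
By (21), $\|\nu_O(p\mapsto\alpha_p^2)\|_U\lesssim\Lambda^6\mathcal R$. Cauchy's estimates then give

$$
|\nu_O(1)|+|\nu_O(\beta)|\lesssim\Lambda^8\mathcal R. \tag{23}
$$

The Jacobian of $\beta$ at $p_c$ is $\operatorname{diag}(2,2,8)$. For small $c_0$ it has a uniformly bounded inverse on $\Omega$.

**Step 4. Use of positive semidefiniteness.** We claim that there is an absolute constant $c_1>0$ such that

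$$
\nu_O(v)\ge c_1\mathcal W-C\Lambda^{12}\mathcal R. \tag{24}
$$

Let $B_j=\{p\in\Omega:|p-p_j|<1/\Lambda\}$. These sets are disjoint. Moving a pair by $O(1/\Lambda)$ changes its phase by $O(\theta)$. Therefore the mesh pairs in $B_j\times B_l$ lie in $\mathcal N_{Q_{jl}}$ if $j\ne l$, and in $\mathcal N_O$ if $j=l$.

Call a real $\phi\in C^2(\Omega)$ *admissible at $j$* if it vanishes outside $B_j$, $\phi(p_j)=1$, and its derivatives of order $i=0,1,2$ are bounded by $C_1\Lambda^i$. The absolute constant $C_1$ is specified below. Put

$$
X[\phi,\phi']=\sum_{p,p'}X_{pp'}\phi(p)\phi'(p'),\qquad \omega_j=\inf_{\phi\text{ admissible at }j}X[\phi,\phi]-|z_j|^2.
$$

Let $\phi,\phi'$ be admissible at $j,l$ respectively, with $j\neq l$, and let $Q=Q_{jl}$. By (20),

$$
\operatorname{Re}\big(\bar\sigma_QX[\phi,\phi']\big)=c_Q+\nu_Q(\phi\otimes\phi')+O(\mathcal R_Q)\ge c_Q-C\Lambda^{12}\mathcal R_Q.
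$$

Set $\varrho=|z_l|/|z_j|$, so that $\varrho|z_j|^2+\varrho^{-1}|z_l|^2=2c_Q$. Since $X\succeq0$,
$$
\varrho X[\phi,\phi]+\varrho^{-1}X[\phi',\phi']\ge2|X[\phi,\phi']|.
$$
Taking infima gives $\varrho\omega_j+\varrho^{-1}\omega_l\ge-C\Lambda^{12}\mathcal R_{Q_{jl}}$. Now fix $l$ so that $\omega_l$ is smallest. Since $\varrho+\varrho^{-1}\ge2$, we obtain

$$
\omega_j\ge-C\Lambda^{12}\mathcal R_{Q_{jl}}\qquad(j\ne l). \tag{25}
$$

Thus at most one scatterer can lose much of its mass, whatever the dynamic range. We use test functions that vanish at that scatterer.

Let $H_0$ be real with $\|H_0\|_{C^2}\le c_1$. Choose $g_0\in\mathbb R$ and $g\in\mathbb R^3$ so that
$$
H=v+H_0-g_0-g\cdot\beta
$$
vanishes at $p_l$ together with its gradient. Then $|g_0|+|g|\lesssim c_0+c_1$. For small $c_0$ and $c_1$, the Hessian of $H$ lies between $I$ and $3I$ on $\Omega$. Hence
$$
\tfrac12|p-p_l|^2\le H(p)\le\tfrac32|p-p_l|^2,\qquad |\nabla H(p)|\le3|p-p_l|.
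$$

Fix a smooth function $0\le\phi_0\le1$, supported in the open unit ball, with $\phi_0(0)=1$. For $j\ne l$ set
$$
\phi_j(p)=\phi_0(\Lambda(p-p_j))\sqrt{H(p)/H(p_j)}.
$$
On $B_j$ we have $|p-p_l|\asymp|p_j-p_l|\ge2/\Lambda$. The derivatives of $\phi_j$ of order $i\le2$ are therefore bounded by an absolute constant times $\Lambda^i$. We take $C_1$ to be this constant, enlarged so that $\phi_0(\Lambda(p-p_j))$ is also admissible for every $j$.

We have $H\ge\sum_{j\ne l}H(p_j)\phi_j^2$. The inequality $2|\phi_j(p)\phi_j(p')|\le\phi_j(p)^2+\phi_j(p')^2$ gives $\sum_p\mu_p\phi_j(p)^2\ge X[\phi_j,\phi_j]$. As $H(p_l)=0$, it follows from (25) that

$$
\nu_O(H)\ge\sum_{j\ne l}H(p_j)\,\omega_j\ge-C\Lambda^{12}\mathcal R.
$$

By (23), $\nu_O(v)\ge-\nu_O(H_0)-C\Lambda^{12}\mathcal R$. Taking the supremum over $H_0$ proves (24).

**Step 5. Conclusion.** Far pairs contribute a nonnegative amount to $J_1(X)$. We apply (20) with $\Theta(p,p')=v(p)$ and add (24), which gives
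$$
J_1(X)-J_1(X_0)\ge c_1\mathcal W-C\Lambda^{12}\mathcal R.
$$
Since $X$ is a minimizer,
$$
J_0(X)-J_0(X_0)\le-c_1\Lambda^{-13}\mathcal W+C\Lambda^{-1}\mathcal R.
$$
Inserting this and (22) into (18), we find

$$
c\,\mathcal R+c_1\Lambda^{-13}\mathcal W\le C\Lambda^{-1}\big(\mathcal R+\Lambda^{-13}\mathcal W\big)+CM\varepsilon.
$$

Because $\Lambda^{-1}\le\theta$ is small, $\mathcal R+\Lambda^{-13}\mathcal W\lesssim M\varepsilon$. This proves (15). It also proves (14), since for $Q\ne O$
$$
\Big|\sum_{\mathcal N_Q}X_P-c_Q\sigma_Q\Big|\le|m_Q(0)|+\frac12\sum_{\mathcal N_Q}|X_P|t_P^2\le\mathcal R_Q.
$$

Finally let $\varepsilon=0$. By (14) and (19), the only nonzero off-diagonal entries of $X$ are $X_{Q_{jl}}=z_j\bar z_l$. Thus $\mu_p=X_{pp}$, and (15) shows that $X$ and $X_0$ have the same diagonal. Hence $X=X_0$. □

## 5. Imaging configurations

We now give sufficient conditions for (13) in terms of distances. Let $\vartheta_j=(y_j)_\perp/|y_j|$ be the direction of the $j$th scatterer. Consider the list consisting of $0$ and the differences $\vartheta_j-\vartheta_l$, $j\ne l$, and let $\delta_*$ be the smallest distance between two of its entries.

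**Corollary 5.1.** *In Theorem 4.5, condition (13) may be replaced by any one of the following.*

1. *$\delta_*\ge CM^8\lambda_0/a$.*
2. *$\delta_*\ge C\lambda_0/a$, and the mesh lies in a disc $\{y_3=L,\ |y_\perp|\le W_0\}$ with $\kappa a^2W_0(a+W_0)\le L^3$.*
3. *$|y_j-y_l|\ge CM^4(L/a)^2\sqrt{\lambda_0L}$ for all $j\ne l$.*

*Proof.* We have $\nabla\psi_{Q_{jl}}(0)=-\kappa a(\vartheta_j-\vartheta_l)$. By (10), $\Delta\gtrsim\kappa a\delta_*$, which settles case 1.

In case 2, $r(\xi,p)=(1+|\xi-p_\perp|^2)^{1/2}$. Its third derivatives in $(\xi,p_\perp)$ are $O(|\xi-p_\perp|)$. Hence $\Gamma\lesssim\kappa a^2W_0(a+W_0)/L^3\le1$, and (13) follows.

In case 3, let $d_*=\min_{j\ne l}|p_j-p_l|$. Two distinct elements of $\mathcal Q$ have $\ell\ge d_*^2$ in Lemma 4.1. Indeed, $|\delta|\ge d_*$ if one of them is $O$ or if their first points agree, and $|d||e|\ge d_*^2$ otherwise. By (9), $\Delta\gtrsim\Lambda\theta^4d_*^2$. □

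In case 2 the required separation is a fixed multiple of the Rayleigh angle, for any number of scatterers. Case 3 allows repeated differences, as in a periodic arrangement.

The noise bound (14) is expressed through $D$, and some dependence of this kind is unavoidable. Two scatterers with $z_1=z_2=1$, placed at $P$ or at $Q$, give intensities that differ by $O(D(P,Q)+\theta|P-Q|)$. Noise of that size makes the two placements indistinguishable by any method. A common translation can therefore be much more sensitive to noise than the relative cross-range position.

The same effect bears on the argument in [7]. Lemma 4.1 (R1) there asserts the near orthogonality of the fringes of distinct off-diagonal pairs on a mesh of spacing $\lambda_0L/a$. Let $P$ and $Q$ be opposite sides of a mesh square, with the same orientation. Then $\delta=0$, and (9) gives
$$
D(P,Q)\lesssim\kappa a(\lambda_0/a)^2=2\pi\lambda_0/a.
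$$
For $L\gg a\gg\lambda_0$ these two patterns are almost identical. For this reason our proofs do not use the restricted isometry estimate of [7]. Theorem 3.1 establishes the recovery conclusion of that paper, for sufficiently dense arrays, by a different argument.

## 6. Conclusion

In the regime (7), with a small image window and under the separation condition (13), one convex program recovers point scatterers exactly from a single noiseless intensity pattern. The number of random receivers is quadratic in the number of scatterers, up to logarithms, and is independent of the mesh. For noisy data the errors (14) and (15) are linear in the noise level.

We have not optimized the constants or the exponents in (6), (13) and (15), and we have not tested the program numerically. It remains open whether the factor $M^8$ can be removed for deep windows, and whether a tractable method can succeed in this setting with a number of receivers nearly linear in $M$.

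## References

[1] Beinert R and Plonka G 2017 Sparse phase retrieval of one-dimensional signals by Prony's method *Front. Appl. Math. Stat.* **3** 5

[2] Brugiapaglia S, Dirksen S, Jung H C and Rauhut H 2021 Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs *Appl. Comput. Harmon. Anal.* **53** 231–269 (arXiv:2005.06994)

[3] Candès E J and Fernandez-Granda C 2013 Super-resolution from noisy data *J. Fourier Anal. Appl.* **19** 1229–1254

[4] Candès E J and Fernandez-Granda C 2014 Towards a mathematical theory of super-resolution *Comm. Pure Appl. Math.* **67** 906–956

[5] Candès E J, Li X and Soltanolkotabi M 2015 Phase retrieval from coded diffraction patterns *Appl. Comput. Harmon. Anal.* **39** 277–299

[6] Candès E J, Strohmer T and Voroninski V 2013 PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming *Comm. Pure Appl. Math.* **66** 1241–1274

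[7] Chai A, Moscoso M and Papanicolaou G 2011 Array imaging using intensity-only measurements *Inverse Problems* **27** 015005

[8] Chen Y, Eldar Y C and Goldsmith A J 2013 An algorithm for exact super-resolution and phase retrieval *arXiv:1310.7552*

[9] Cho M, Thrampoulidis C, Xu W and Hassibi B 2016 Phaseless super-resolution in the continuous domain *arXiv:1609.08522*

[10] Huang G and Li S 2026 PhaseLift for coded diffraction patterns: optimal sampling rate *arXiv:2608.02450*

[11] Jaganathan K, Oymak S and Hassibi B 2017 Sparse phase retrieval: uniqueness guarantees and recovery algorithms *IEEE Trans. Signal Processing* **65** 2402–2410

[12] Li X and Voroninski V 2013 Sparse signal recovery from quadratic measurements via convex programming *SIAM J. Math. Anal.* **45** 3019–3033

[13] Moscoso M, Novikov A and Papanicolaou G 2016 Coherent imaging without phases *SIAM J. Imaging Sci.* **9** 1689–1707

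[14] Novikov A, Moscoso M and Papanicolaou G 2015 Illumination strategies for intensity-only imaging *SIAM J. Imaging Sci.* **8** 1547–1573

[15] Ohlsson H, Yang A Y, Dong R and Sastry S S 2012 CPRL: an extension of compressive sensing to the phase retrieval problem *Advances in Neural Information Processing Systems* **25**

[16] Poon C, Keriven N and Peyré G 2023 The geometry of off-the-grid compressed sensing *Found. Comput. Math.* **23** 241–327

[17] Ranieri J, Chebira A, Lu Y M and Vetterli M 2013 Phase retrieval for sparse signals: uniqueness conditions *arXiv:1308.3058*

[18] Stein E M 1993 *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals* (Princeton University Press)

[19] Tang G, Bhaskar B N, Shah P and Recht B 2013 Compressed sensing off the grid *IEEE Trans. Inform. Theory* **59** 7465–7490
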